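# The Slowest Possible Model Collapse under Near Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete distribution that is repeatedly refitted by maximum likelihood (ML) to $n$ of its own samples collapses in order $n$ generations. We determine how far this time can be extended by any estimator that is almost as accurate as ML. Suppose that, at every parameter value, the mean squared error may exceed that of ML by a factor $1+d/n$, which amounts to giving up about $d$ samples. For the Bernoulli model, the largest possible expected time to collapse is $(c+o(1))\,n\,e^{\pi\sqrt d}d^{-5/2}$, with an explicit constant $c$, when $1\ll d\ll\sqrt n/\log n$. The exponent $\pi\sqrt d$ remains sharp for all $d=o(n)$. For large alphabets, the largest expected vocabulary after $k$ generations is $(16+o(1))\,d/\log^2(kd/n)$ over a wide range of $k$, whereas under ML the vocabulary decays like $n/k$. The impossibility results cover randomized and adaptively chosen estimators, and explicit memoryless estimators match them.

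## 1 Introduction

A model that is retrained on its own output gradually loses the rare parts of the original data. This effect is called model collapse [1]. In its simplest form, generation $k+1$ sees only $n$ samples from generation $k$:

$$X_{k+1,1},\dots,X_{k+1,n}\sim\text{iid }P_{\Theta_k},\qquad \Theta_{k+1}=\widehat\theta(X_{k+1,1},\dots,X_{k+1,n}).\tag{1}$$

Suresh, Thangaraj and Khandavally [2] measured the speed of collapse in (1). For discrete distributions and the ML estimator, they showed that a rare symbol seen $\lambda$ times is forgotten after order $\lambda$ generations. They interpret their results as evidence that collapse is slow for ML and *near ML* estimators.

This raises a question about the estimator: *how slow can collapse be made, if the estimator has to stay nearly as accurate as ML?* Some accuracy requirement is needed. A Bernoulli estimator that outputs $1/2$ whenever it sees both symbols lasts $2^{n-1}$ generations on average, but it is useless for estimation. We therefore fix the excess risk in one generation and optimize the lifetime over all estimators.

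### 1.1 Our contributions

An estimator has *deficiency at most $d$* if its mean squared error is at most $1+d/n$ times that of ML, for every symbol and every distribution.

- **Bernoulli model.** The largest expected time to collapse is $(1+o(1))\,nF(d)$ for an explicit function $F$, uniformly over $d=o(\sqrt n/\log n)$ (Theorem 1). Here $F(0)=2\log2$, and $F(d)\sim c\,e^{\pi\sqrt d}d^{-5/2}$ with $c\approx0.23$. The optimal lifetime is linear in $n$ exactly when $d=O(1)$, and polynomial in $n$ exactly when $d=O(\log^2n)$.
- **An optimal estimator.** The optimum is attained asymptotically by moving the observed count by at most $\sqrt d/2$. For $d=100$ this is a change of at most five counts, while the asymptotic formula for $F(d)$ evaluates to about $10^8$.
- **Discrete distributions.** We find the largest vocabulary that can survive $k$ generations, including the leading constant (Theorem 2). For fixed $m$, the threshold for keeping $m$ symbols is $\log(kd/n)\sim4\sqrt d\arcsin(1/\sqrt m)$.

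### 1.2 Related works

The closest results are those of [2] and of Seddik et al. [3], whose discrete models use empirical frequencies. With that estimator, (1) is the neutral Wright–Fisher chain [4, 5, 6]. Buss and Clote [7] prove an $O(n)$ absorption time for a wider class of mean-preserving chains. Xu, He and Cheng [8] allow biased estimators and show that bias can accelerate collapse.

It is classical that a *given* restoring force can delay fixation exponentially [9]. Our problem is to find the strongest force compatible with a bound on statistical risk, and to show that no other device, such as rounding or local variance reduction, does better. We know of no earlier solution. Appendix A gives further references and the origins of our tools. The proofs are in Appendices B and C.

## 2 Problem setting

Throughout, $v(x)=x(1-x)$, logarithms are natural, and

$$b=\sqrt{(1+d)/n}.$$

### 2.1 Near ML estimators

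**Definition 1.** A possibly randomized estimator $\delta\in[0,1]$, based on $n$ iid Bernoulli$(p)$ samples, has *deficiency at most $d$* if

$$\mathbb E_p(\delta-p)^2\le\Big(1+\frac dn\Big)\frac{v(p)}n\qquad\text{for all }p\in[0,1].\tag{2}$$

An estimator $\widehat\theta$ of a distribution on a finite alphabet has deficiency at most $d$ if it outputs a probability vector and $\mathbb E_\theta(\widehat\theta_i-\theta_i)^2\le(1+d/n)v(\theta_i)/n$ for all $\theta$ and all $i$.

For $d=o(n)$, the right side of (2) is the risk of ML with $n-(1+o(1))d$ samples. The name follows Hodges and Lehmann [10].

Taking $p=0$ in (2) shows that an unseen symbol must receive probability zero. Thus $0$ and $1$ are absorbing, and every estimator of finite deficiency eventually collapses. Add-constant smoothing is excluded, because it gives mass to symbols that never existed.

### 2.2 Training rules and time to collapse

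A *rule of deficiency $d$* selects an estimator satisfying Definition 1 before each generation is sampled. The selection may depend on the whole past, including the current parameter. Our impossibility results hold for all such rules. Our constructions use the same deterministic estimator in every generation.

In the Bernoulli model, write $P_k$ for the parameter and let $\tau=\min\{k:P_k\in\{0,1\}\}$. Define

$$T_n(d,p_0)=\sup_{\text{rules}}\mathbb E[\tau\mid P_0=p_0],\qquad T_n(d)=\sup_{p_0}T_n(d,p_0).$$

## 3 Bernoulli recursive training

### 3.1 The extremal estimator

For $0\le x<1$, let

$$u(x)=\sum_{j\ge0}x^j\prod_{i=0}^{j-1}\frac{i(i+1)+d/4}{(i+1)^2},\qquad\beta(x)=\frac{2v(x)u'(x)}{u(x)}.$$

Comparing coefficients gives $(vu')'=du/4$. Hence

$$2\beta'+\frac{\beta^2}v=d,\qquad\beta(0)=0.\tag{3}$$

Lemma 2 shows that no estimator of deficiency $d$ has bias greater than $\beta(p)/n$ at $p$. Our estimator spends essentially all of this bias on moving toward $1/2$. Set $B(x)=\beta(x)$ for $x<1/2$, $B(1/2)=0$, and $B(x)=-\beta(1-x)$ for $x>1/2$. If the sample contains $N$ ones, define

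$$\delta^*=\frac1n\Big(N+\frac{B(N/n)}{1+d/(8n)}\Big).\tag{4}$$

### 3.2 Time to collapse

For $0\le p\le1/2$, let

$$F_d(p)=F_d(1-p)=2\int_0^p\frac1{u(x)^4}\int_x^{1/2}\frac{u(y)^4}{v(y)}\,dy\,dx,\qquad F(d)=F_d(1/2).$$

**Theorem 1.** *There are absolute constants $b_0,C>0$ such that, whenever $b\le b_0$,*

$$\Big|\log\frac{T_n(d)}{nF(d)}\Big|\le C\rho_n\sqrt{1+d},\qquad\text{where }\rho_n=b\log\frac1b+n^{-1/4}.$$

*The estimator $\delta^*$ has deficiency at most $d$, and its expected time to collapse from $1/2$ satisfies the same estimate. If $d=o(\sqrt n/\log n)$, then uniformly in $p_0$,*

$$T_n(d,p_0)=nF_d(p_0)+o(nF(d)).$$

Let $I_0$ be the modified Bessel function, and let $c_*=\int_0^\infty I_0(\sqrt z)^{-4}dz\approx1.13$.

**Corollary 1.** *Let $n,d\to\infty$.*

1. *If $d=o(n)$, then $\log(T_n(d)/n)=(\pi+o(1))\sqrt d$.*
2. *If $d=o(\sqrt n/\log n)$, then*
$$T_n(d)=\Big(\frac{2c_*}{\pi^2}+o(1)\Big)\frac{n\,e^{\pi\sqrt d}}{d^{5/2}}.$$
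3. *If $d=o(\sqrt n/\log n)$ and $\lambda d/n\to z\in(0,\infty)$, then*
$$\frac{T_n(d,\lambda/n)}{T_n(d)}\to\frac1{c_*}\int_0^zI_0(\sqrt y)^{-4}dy.$$

**Comparison with [2].** At $d=0$, Theorem 1 recovers the classical Wright–Fisher value $2n\log2$. The linear time scale of [2] is therefore optimal, up to a constant, among estimators of bounded deficiency. It ceases to be optimal as soon as $d\to\infty$, even if the ratio of the risks tends to one.

The dependence on the initial count also changes. By part 3, order $n/d$ occurrences already secure a constant fraction of the largest possible expected lifetime.

## 4 Application to discrete distributions

Let $\mathrm{uniq}_k$ be the number of symbols with positive probability under $\Theta_k$. Let $U_n(d,k)$ be the supremum of $\mathbb E[\mathrm{uniq}_k]$ over finite alphabets, initial distributions and rules of deficiency $d$. Sampling is multinomial, with exactly $n$ samples per generation.

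**Theorem 2.** *Let $n,d\to\infty$ with $d=o(n)$. Put $t=\log(kd/n)$, and suppose that $t/\log\log n\to\infty$.*

1. *If $t=o(\sqrt d)$, then*
$$U_n(d,k)=(16+o(1))\frac d{\log^2(kd/n)}.$$
2. *Suppose $t/\sqrt d\to c$. If $c>\pi$, then $U_n(d,k)\to1$. If, for an integer $m\ge2$,*
$$4\arcsin\frac1{\sqrt{m+1}}<c<4\arcsin\frac1{\sqrt m},$$
*then $U_n(d,k)\to m$.*

For comparison, the formula in [2] for ML under Poisson sampling gives $\mathbb E[\mathrm{uniq}_k]\le3n/k$ from every initial distribution. After $k=n$ generations, at most three symbols remain on average. If the risk may grow by the factor $1+1/\log n$, Theorem 2 shows that $(16+o(1))\,n/\log^3n$ symbols can remain, and no more.

The upper bound rests on the fact that a symbol cannot spend long at a small positive probability. The lower bound faces an extra obstacle: mass given to rare symbols must be taken from other symbols, each of which has its own risk constraint. We arrange the symbols in a tree and push each branching distribution toward uniform along a Fisher geodesic. Almost all of the risk budget goes to the bottom level.

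## 5 Discussion

We have found the exchange rate between accuracy in one generation and survival over many. The estimators that attain it preserve the presence of symbols, not their original frequencies.

Several questions remain open.

- Theorem 1 gives the leading constant only for $d=o(\sqrt n/\log n)$, and the sharp exponent only for $d=o(n)$.
- The construction for Theorem 2 starts from a uniform distribution. We have not determined the optimum from a prescribed Zipf law.
- Our constraint applies to each symbol separately. A constraint on the total risk may give a different answer.

## Appendix A. Related work

Much of the literature slows collapse by changing the data. Kanabar and Gastpar [11] prove minimax bounds for discrete distributions when fresh real samples arrive. Barzilai and Shamir [12] study ML with accumulating data. Marchi et al. [13] use the Fisher–Rao metric to analyse mixtures of human and synthetic data. Here the data remain fully synthetic and $n$ is fixed.

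Several of our tools are classical.

- Reading the Cramér–Rao bound as a differential inequality for the bias is due to Hodges and Lehmann [14].
- Linearizing such an inequality through a logarithmic derivative is standard in second-order minimax theory [15].
- Estimators that move ML by a limited amount to cap the excess risk appear in Efron and Morris [16].
- The formula for $F_d$ is the usual mean absorption time of a diffusion with variance $v$ and drift $B$ [4].
- Appendix C uses exponential drift arguments in the style of Hajek [17].

## Appendix B. Analysis for the Bernoulli model

We assume $d\le n$. The letter $C$ denotes an absolute constant that may change from line to line. We write $X=N/n$, and $\mu(p)=\mathbb E_p\delta-p$ for the bias, which is a polynomial in $p$.

### B.1 Auxiliary results

**Lemma 1.** *On $(0,1/2]$ we have $0\le\beta'\le\beta/x\le d/2$ and $\beta\le\sqrt{dv}$. On $[0,1)$ we have $0\le\beta\le\sqrt{dv}+1/2$.*

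*Proof.* The case $d=0$ is trivial, so let $d>0$. The positive function $y=\beta/x$ satisfies

$$xy'+y=\frac d2-\frac{xy^2}{2(1-x)},\qquad y(0)=\frac d2,\qquad y'(0)<0.$$

At a first zero of $y'$ we would have $y''\ge0$, whereas differentiating gives $xy''=-y^2/(2(1-x)^2)<0$. So $y$ decreases, which gives $\beta'\le\beta/x\le d/2$.

At a first zero of $\beta'$ in $(0,1/2)$ we would have $\beta''\le0$, whereas (3) gives $2\beta''=\beta^2v'/v^2>0$. So $\beta'\ge0$ on $[0,1/2]$, and (3) gives $\beta^2\le dv$ there.

Finally, let $\psi=\sqrt{dv}+1/2$. At a first point where $\beta=\psi$, we would have $2\beta'=d-\psi^2/v<-\sqrt{d/v}\le2\psi'$. This is impossible, since $\beta<\psi$ before that point. ∎

**Lemma 2.** *If $\delta$ has deficiency at most $d$, then $-\beta(1-p)\le n\mu(p)\le\beta(p)$ on $(0,1)$.*

*Proof.* The Cramér–Rao inequality gives $\operatorname{Var}_p\delta\ge(1+\mu')^2v/n\ge(1+2\mu')v/n$. With $y=n\mu$, condition (2) therefore implies $2y'+y^2/v\le d$ and $y(0)=0$. Subtracting (3),

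$$(y-\beta)'\le-\frac{y+\beta}{2v}(y-\beta).$$

The coefficient $(y+\beta)/(2v)$ is continuous on $[0,1)$. An integrating factor gives $y\le\beta$. Exchanging the two symbols gives the other bound. ∎

**Lemma 3.** *The estimator $\delta^*$ has deficiency at most $d$.*

*Proof.* Write $n\delta^*=N+g(N)$ and $\kappa=(1+d/(8n))^{-1}$. The correction points toward $1/2$ and satisfies $|g|\le\sqrt d/2$, so $\delta^*\in[0,1]$.

Let $M\sim\mathrm{Bin}(n-1,p)$. Since $g(0)=g(n)=0$,

$$\mathbb E[(N-np)g(N)]=nv\,\mathbb E[g(M+1)-g(M)],$$

$$\mathbb Eg(N)^2=np\,\mathbb E\frac{g(M+1)^2}{M+1}=n(1-p)\,\mathbb E\frac{g(M)^2}{n-M}.$$

Average the last two expressions with weights $1-p$ and $p$. The risk of $\delta^*$ is then $(1+\mathbb E\chi(M))v/n$, where

$$\chi(j)=2(g(j+1)-g(j))+\frac{g(j+1)^2}{j+1}+\frac{g(j)^2}{n-j}.$$

We show that $\chi(j)\le d/n$. Put $x_0=j/n$ and $x_1=(j+1)/n$. If $x_1<1/2$, then (3) gives

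$$\frac{\chi(j)}\kappa\le\frac dn+\int_{x_0}^{x_1}\Big(\frac{\beta(x_1)^2}{x_1}-\frac{\beta(x)^2}x\Big)dx+\int_{x_0}^{x_1}\Big(\frac{\beta(x_0)^2}{1-x_0}-\frac{\beta(x)^2}{1-x}\Big)dx.$$

By Lemma 1, the second integral is nonpositive and $(\beta^2/x)'\le d^2/4$. Hence $\chi(j)\le\kappa(d/n+d^2/(8n^2))=d/n$. The case $x_0>1/2$ is symmetric.

If $x_0\le1/2\le x_1$, then $g(j)\ge0\ge g(j+1)$, and both denominators in $\chi(j)$ are at least $n/2$. Since $|g|\le n$, we get $\chi(j)\le0$. ∎

A bound on the bias is not enough for Theorem 1. An estimator could also slow the process by having small variance at the current parameter, or by placing its variance on rare large jumps. The next lemma excludes both. For $x\in(0,1)$, put

$$\sigma=\sqrt{v(x)/n},\qquad\omega=b+\frac1{\sqrt{nv(x)}}.$$

**Lemma 4.** *Suppose $\omega\le1/4$ and $A\ge2$, and let $\ell=\sigma/(A\omega)$. Let $f$ be continuous and concave on $[0,1]$, and $C^2$ on $[x-\ell,x+\ell]$. Assume that $f'(x)\ge0$, and that $|f''(y)|\ge|f''(x)|(1-|y-x|/\ell)$ on that interval. Then every estimator of deficiency at most $d$ satisfies*

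$$n\big(\mathbb E_xf(\delta)-f(x)\big)\le\beta(x)f'(x)-\frac{v(x)|f''(x)|}2\Big(1-C\omega\log\frac1\omega-CA\omega\Big).$$

*Proof.* Let $\Delta=\delta-X$. By (2), $\|\Delta\|_2\le3\sigma$ under the parameter $x$.

We first bound $\mu'(x)$. For complex $p$, let $L_p=(p/x)^N((1-p)/(1-x))^{n-N}$. Then

$$\mu(p)=\mathbb E_x[\Delta L_p],\qquad\mathbb E_x|L_p|^2=\big(1+|p-x|^2/v(x)\big)^n.$$

So the polynomial $\tilde\mu(z)=\mu(x+\sigma z)/\sigma$ satisfies $|\tilde\mu(z)|\le3e^{|z|^2/2}$. By Cauchy's estimate on $|z|=2$, its $j$th coefficient has modulus at most $3e^22^{-j}$. Since $\sigma\le v(x)/4$, Lemmas 1 and 2 also give $|\tilde\mu|\le2\omega$ on $[-1,1]$.

The Taylor polynomial of $\tilde\mu$ of degree $r=\lceil\log_2(1/\omega)\rceil$ is therefore bounded by $C\omega$ on $[-1,1]$. Bernstein's inequality states that $|Q'(0)|\le r\max_{[-1,1]}|Q|$ for polynomials of degree at most $r$. Hence

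$$|\mu'(x)|\le C\omega\log(1/\omega).\tag{5}$$

Now define the convex function $H$ by $H(0)=H'(0)=0$ and $H''(z)=(1-|z|/\ell)_+$. The assumptions on $f$ give, for all $y\in[0,1]$,

$$f(y)\le f(x)+f'(x)(y-x)-|f''(x)|H(y-x).\tag{6}$$

We have $|H(z)-z^2/2|\le|z|^3/(6\ell)$ and $|H'(z)-z|\le z^2/(2\ell)$. We also have $\mathbb E_x(X-x)^4\le4\sigma^4$ and $\mathbb E_x[(X-x)\Delta]=\sigma^2\mu'(x)$. Convexity and Cauchy–Schwarz give

$$\mathbb E_xH(\delta-x)\ge\mathbb E_xH(X-x)+\mathbb E_x[H'(X-x)\Delta]\ge\frac{\sigma^2}2+\sigma^2\mu'(x)-\frac{C\sigma^3}\ell.$$

Take expectations in (6), and apply (5) and Lemma 2. ∎

### B.2 Proof of Theorem 1

We choose absolute constants in the order $K$, $L$, $b_0$. The notation $C_K$ stands for constants that depend only on $K$.

**Step 1: test functions.** On $[0,1/2]$, let

$$\rho(x)=b\log(1/b)+(1+nx)^{-1/4},\qquad w_\pm=e^{\pm K\rho}\in[e^{-2K},e^{2K}].$$

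Define $f_\pm(0)=0$ and

$$f_\pm'(x)=2\int_x^{1/2}\frac{w_\pm(y)}{v(y)}\exp\Big(\int_x^y\frac{2w_\pm\beta}v\Big)dy.\tag{7}$$

Extend $f_\pm$ symmetrically about $1/2$. These functions are continuous and concave on $[0,1]$, and $C^2$ on $(0,1)$. Dropping the sign, we have on $(0,1/2]$

$$q:=-f''=\frac{2wG}v,\qquad G:=\beta f'+1.\tag{8}$$

Since $2\beta/v=4u'/u$, the choice $w\equiv1$ in (7) gives $F_d'$. Thus $f_-'\le F_d'\le f_+'$ on $(0,1/2]$.

By Lemma 1, $\int_0^{1/2}|w-1|\beta/v\le C_K\rho_n\sqrt d$. Exchanging the order of integration gives

$$f(1/2)=e^{O(\rho_n\sqrt d)}\int_0^{1/2}wJ,\qquad J(y)=\frac2{1-y}\int_0^1\frac{u(y)^4}{u(zy)^4}dz,$$

and $F(d)=\int_0^{1/2}J$. The function $J$ increases, because $yu'(y)/u(y)=\beta(y)/(2(1-y))$ does. The function $\rho$ decreases. Chebyshev's integral inequality gives $\int\rho J\le C\rho_nF(d)$. Using $w_+\le1+C_K\rho$, and Jensen's inequality for $w_-$, we obtain

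$$f_\pm(1/2)=F(d)\exp\big(O(\rho_n\sqrt{1+d})\big).\tag{9}$$

We also need an estimate near zero. Let $x_*=1/(2(1+d))$. For $z\le x_*$, (7) and $\beta/v\le d$ give $f'(z)\le C_K(f'(x_*)+\log(x_*/z))$. Concavity gives $f'(x_*)\le f(1/2)/x_*$, and (7) gives $f(1/2)\ge1/C_K$. Integrating,

$$f(x)\le C_Kf(1/2)\frac x{x_*}\log\frac{ex_*}x\qquad(0<x\le x_*).$$

At $x=2L/n$ we have $x/x_*=4Lb^2$. So, once $b_0$ is small enough,

$$f_\pm(2L/n)\le\rho_nf_\pm(1/2).\tag{10}$$

**Step 2: regularity.** By (8) and Lemma 1, on $(0,1/2]$,

$$-C_K\sqrt{d/v}\le G'/G\le1/x.\tag{11}$$

Also $|w'/w|\le K/x$. Hence $|(\log q)'|\le C_K(1/v+\sqrt{d/v})$ on $(0,1)\setminus\{1/2\}$.

Fix $x\in[L/n,1/2]$. If $|y-x|\le\sigma/(2\omega)$, then $v(y)\ge v(x)/2$. Therefore

$$|\log q(y)-\log q(x)|\le C_K\omega|y-x|/\sigma.\tag{12}$$

So Lemma 4 applies with $A=C_K$.

On this range of $x$ we have $\omega\log(1/\omega)\le C\rho(x)$. Moreover, $\rho(x)$ and $\omega/\rho(x)$ tend to zero uniformly as $L\to\infty$ and $b_0\to0$.

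**Step 3: upper bound for every rule.** For $x\in[L/n,1/2]$, Lemma 4 and (8) give

$$n\big(\mathbb E_xf_+(\delta)-f_+(x)\big)\le G-1-w_+G\,(1-C_0\rho-C_K\omega),$$

where $C_0\ge1$ is absolute. Take $K=4C_0$. Then choose $L$ and $b_0$ so that

$$C_K\omega\le C_0\rho\le1/4\tag{13}$$

for the finitely many constants $C_K$ in this step and the next. We get $w_+(1-2C_0\rho)\ge1$, so the drift above is at most $-1$.

Now let $0<x<L/n$. By Lemmas 1 and 2, $\mathbb E_x\delta\le2L/n\le1/2$. Jensen's inequality gives $\mathbb E_xf_+(\delta)\le f_+(2L/n)$. In addition, $\Pr_x(\delta=0)\ge(1-x)^n\ge e^{-2L}$.

These bounds and symmetry show that the function

$$V=nf_++e^{2L}\big(nf_+(2L/n)+1\big)\mathbf 1_{(0,1)}$$

satisfies $\mathbb E_xV(\delta)\le V(x)-1$ for every $x\in(0,1)$ and every estimator of deficiency at most $d$. Summing over generations and using (10), every rule satisfies

$$\mathbb E\tau\le V(p_0)\le nf_+(p_0)+C\rho_n\,nf_+(1/2).\tag{14}$$

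**Step 4: lower bound for $\delta^*$.** Let $f=f_-$ and $x\in[L/n,1/2]$. Define the remainder

$$D(y)=f(x)+f'(x)(y-x)-f(y)=\int_x^y(y-z)q(z)\,dz.$$

We claim that, for all $y\in[0,1]$,

$$D(y)\le\tfrac12q(x)(y-x)^2\exp(C_K\omega|y-x|/\sigma).\tag{15}$$

For $|y-x|\le\sigma/(2\omega)$, this follows from (12). For other $y$, integrate (11) to get

$$G(z)\le G(x)e^{C_K\sqrt{d/x}\,(x-z)}\quad(z<x),\qquad G(z)\le\frac zxG(x)\quad(x\le z\le1/2).\tag{16}$$

By (8) and symmetry, $v(z)q(z)\le C_Kv(x)q(x)e^{C_K\omega|z-x|/\sigma}$ for all $z\in(0,1)$. The integral $\int_x^y(y-z)\,dz/v(z)$ is the binary relative entropy, which is at most $(y-x)^2/v(x)$. This gives (15) up to a factor $C_K$. That factor is absorbed by the exponential, since $\omega|y-x|/\sigma\ge1/2$.

Let $Z=(X-x)/\sigma$, so that $\mathbb EZ^2=1$ and $\mathbb Ee^{|Z|}\le C$. Lemma 1 gives $|\delta^*-X|\le b\sqrt{v(X)/n}\le b\sigma(1+|Z|)$. Substituting in (15), and using that $\omega$ is small,

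$$n\,\mathbb E_xD(\delta^*)\le w_-G\,(1+C_K\omega).\tag{17}$$

It remains to bound the bias from below. By Lemma 1,

$$B(y)\ge\beta(x)(1-|y-x|/x)-\sqrt d\,\mathbf 1\{y\ge1/2\}.$$

Hoeffding's inequality then gives

$$n\mu(x)\ge(1-2\omega)\beta(x)-\sqrt d\,e^{-2n(1/2-x)^2}.$$

By (8) and (16), $f'(x)=\int_x^{1/2}q\le C_KG(x)(1/2-x)/x$. For $1/n\le x\le1/2$, we also have $x^{-1}(1/2-x)e^{-2n(1/2-x)^2}\le C/\sqrt n$. Therefore $n\mu f'\ge G-1-C_K\omega G$. Combining this with (17) and (13),

$$n\big(\mathbb E_xf_-(\delta^*)-f_-(x)\big)\ge-1+G\big(1-C_K\omega-w_-(1+C_K\omega)\big)\ge-1.$$

By symmetry, the same holds on $[1/2,1-L/n]$. Stop the process when it leaves $[L/n,1-L/n]$, which happens no later than $\tau$. Optional stopping and (10) give

$$\mathbb E\tau\ge nf_-(p_0)-\rho_n\,nf_-(1/2).\tag{18}$$

**Step 5: conclusion.** Lemma 3, (9), (14) and (18) prove the first two assertions.

If $d=o(\sqrt n/\log n)$, then $\rho_n\sqrt{1+d}\to0$. The ordering $f_-'\le F_d'\le f_+'$ implies $|f_\pm(p_0)-F_d(p_0)|\le|f_\pm(1/2)-F(d)|=o(F(d))$. Together with (14) and (18), this proves the last assertion. ∎

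### B.3 Proof of Corollary 1

Put $x=\sin^2(\phi/2)$ and $\nu=\sqrt{d-1}/2$. Then $u(x)$ is the conical function $\mathsf P_{-1/2+i\nu}(\cos\phi)$. We use the standard estimate [18]

$$\mathsf P_{-1/2+i\nu}(\cos\phi)=(\phi/\sin\phi)^{1/2}I_0(\nu\phi)\,(1+O(1/\nu)),$$

which holds uniformly for $0<\phi\le\pi/2$ as $\nu\to\infty$.

By dominated convergence, $d\int_0^{z/d}u^{-4}\to\int_0^zI_0(\sqrt y)^{-4}dy$. Likewise, $d\int_0^yu^{-4}\to c_*$ uniformly for $y\in[1/4,1/2]$. Since $I_0(z)\sim e^z/\sqrt{2\pi z}$ and $dx/v=2\,d\phi/\sin\phi$,

$$\int_{1/4}^{1/2}\frac{u^4}v\sim\int_{\pi/3}^{\pi/2}\frac{2e^{4\nu\phi}}{4\pi^2\nu^2\sin^3\phi}\,d\phi\sim\frac{e^{\pi\sqrt d}}{\pi^2d^{3/2}}.$$

In the definition of $F_d$, the region $y\le1/4$ contributes at most $u(1/4)^4$, which is exponentially smaller than the rest. Hence $F(d)\sim2c_*\pi^{-2}e^{\pi\sqrt d}d^{-5/2}$, and $F_d(z/d)/F(d)$ tends to the limit in part 3.

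All three parts now follow from Theorem 1. For part 1, note that $\rho_n\to0$ when $d=o(n)$. ∎

## Appendix C. Analysis for discrete distributions

Fix $\varepsilon\in(0,1/20)$, and let $n,d\to\infty$ with $d=o(n)$. The constants $c,C>0$ may now depend on $\varepsilon$. All statements are for sufficiently large $n$. Put

$$\Phi_m=4\sqrt d\arcsin(1/\sqrt m).$$

### C.1 A symbol cannot stay rare for long

**Lemma 5.** *Under any Bernoulli rule of deficiency $d$, and for every $y\in(0,1/2]$, the expected number of generations with $0<P_k\le y$ is at most*

$$\Lambda(y)=\frac{4n}{\varepsilon d}\exp\big(4(1+\varepsilon)\sqrt d\arcsin\sqrt y\big).$$

*Proof.* Let $a=4(1+\varepsilon)\sqrt d$. Put $W(x)=\exp(-a\arcsin\sqrt x)$ on $[0,3/4]$, and continue $W$ along its tangent beyond $3/4$. On $(0,3/4)$,

$$W'=-\frac{aW}{2\sqrt v},\qquad W''=\frac{a^2W}{4v}\Big(1+\frac{1-2x}{a\sqrt v}\Big).$$

So $W$ is decreasing and convex, and $|(\log W'')'|\le C(1/v+\sqrt{d/v})$ on $(0,3/4)$.

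As in (12), Lemma 4 applies to $-W$ at every $x\in[L/n,3/5]$, with a constant $A$. Choose $L=L(\varepsilon)$ so that the relative error in that lemma is at most $\varepsilon/4$. On this interval, Lemma 1 gives $\beta\le(1+o(1))\sqrt{dv}$. Therefore

$$n\big(\mathbb E_xW(\delta)-W(x)\big)\ge\frac{a\sqrt d}2W(x)\big((1+\varepsilon)(1-\varepsilon/4)-1-o(1)\big)\ge\varepsilon dW(x).$$

For $0<x<L/n$, Jensen's inequality gives $\mathbb E_xW(\delta)\ge W(2L/n)=1-o(1)$, and $\Pr_x(\delta=0)\ge e^{-2L}$. In both cases,

$$\mathbb E_x\big[W(\delta)+\mathbf 1\{\delta=0\}\big]\ge(1+\varepsilon d/n)W(x).$$

Set $\overline W=(W+\mathbf 1_{\{0\}}-W(3/5))_+$. Then $0\le\overline W\le2$, and $\mathbb E_x\overline W(\delta)\ge(1+\varepsilon d/n)\overline W(x)$ for all $x>0$. Since $0$ is absorbing, summing the increments gives

$$\frac{\varepsilon d}n\sum_k\mathbb E\big[\overline W(P_k);P_k>0\big]\le2.$$

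Finally, $\overline W\ge W(y)-W(3/5)\ge W(y)/2$ on $(0,y]$. ∎

### C.2 The tree estimator

Fix a large integer $s=s(\varepsilon)$. Call $m$ *admissible* if $m=a_0s^j$ for integers $2\le a_0\le s^2$ and $j\ge0$.

**Lemma 6.** *Let $m=m_n$ be admissible, with $d/m\to\infty$. There is a deterministic estimator of deficiency at most $d$ on $m$ symbols with the following property. Started from the uniform distribution, for all $i$ and $k$,*

$$\Pr(\Theta_{k,i}=0)\le C(1+kb^2)e^{-(1-9\varepsilon)\Phi_m}.$$

*Proof.* Put $\lambda=n/m$ and $R=b\sqrt\lambda$. Then $R\to\infty$ and $\Phi_m\le2\pi R$.

**Step 1: a potential on the simplex.** Let $2\le a\le s^2$. For a probability vector $y$ on $a$ points, put

$$r(y)=2\arccos\sum_j\sqrt{y_j/a},\qquad r_a=2\arcsin(1/\sqrt a).$$

Here $r(y)$ is the Fisher distance to the uniform vector. If some coordinate of $y$ vanishes, then $r(y)\ge r_a$.

Choose a smooth function $\zeta$ with $0\le\zeta'\le1$, constant for $r\ge(1-\varepsilon/2)r_a$, such that

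$$\zeta(r)=\sqrt{r^2+\varepsilon^2r_a^2}-\varepsilon r_a\qquad\text{for }r\le(1-\varepsilon)r_a.$$

Then $\Psi=\zeta\circ r$ is smooth on the closed simplex. Let $\xi_j=\partial_j\Psi-\sum_ly_l\partial_l\Psi$. Direct differentiation gives

$$\sum_jy_j\xi_j=0,\qquad\Gamma(y):=\sum_jy_j\xi_j^2=\zeta'(r(y))^2\le1.$$

On $\{r\le(1-\varepsilon)r_a\}$ we have $\Gamma\ge c\Psi$. The quantity $y_j\xi_j$ is the covariance, under $y$, of $\xi$ with the indicator of $j$. Hence

$$|y_j\xi_j|\le\sqrt{v(y_j)}.\tag{19}$$

**Step 2: the estimator.** Place the symbols at the leaves of a tree of uniform depth. The root has $a_0$ children, and every other internal node has $s$ children. A node of height $h\ge1$ with $a$ children has *nominal count* $S_h=as^{h-1}\lambda$. Set

$$b_1=(1-2\varepsilon)b,\qquad b_h=\varepsilon2^{1-h}b\quad(h\ge2),$$

so that $\sum_hb_h\le(1-\varepsilon)b$.

Suppose that $S$ samples fall below a node of height $h$. Let $Y$ be their empirical distribution among its children, taken to be uniform if $S=0$. The estimated split at this node is

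$$Y_j'=Y_j\big(1-\eta\,\xi_j(Y)\big),\qquad\eta=\frac{b_h}{\sqrt{\max(S,S_h)}}.$$

Along any path from the root, $\sum_h|\eta\xi_j|\le Cb/\sqrt\lambda=Cb^2/R=o(1)$. In particular, each $Y'$ is a probability vector. The estimate $\widehat\theta_i$ is the product of the splits along the path to leaf $i$.

**Step 3: its risk.** Let $N_i$ be the count of symbol $i$. Then $n\widehat\theta_i=N_i+g_i$, where

$$g_i=N_i\Big(\prod_h(1-\eta\xi_j)-1\Big)$$

and the product runs along the path to $i$.

Suppose $N_i\ge1$. At each node on this path, $SY_j\ge N_i$ and $Y_j\ge N_i/n$. So (19) gives $N_i|\eta\xi_j|\le b_h\sqrt{N_i(1-N_i/n)}$. Summing over $h$, we get for every $\theta$

$$\mathbb E_\theta g_i^2\le(1+o(1))(1-\varepsilon)^2b^2\,nv(\theta_i).$$

Next, change one sample from another symbol to $i$, and let $M$ be the previous value of $N_i$. If $M\ge1$, then at each ancestor of $i$ the vector $Y$ changes by at most $2/M$ in $\ell_1$, and $\eta$ changes by at most $\eta/M$. So $\eta\xi_j$ changes by at most $Cb_h/(M\sqrt\lambda)$. It follows that $g_i$ changes by at most $Cb/\sqrt\lambda=o(b^2)$. The same bound holds directly when $M=0$.

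Writing $N_i$ as a sum of $n$ indicators now gives $|\operatorname{Cov}(N_i,g_i)|\le o(b^2)\,nv(\theta_i)$. Since $b^2\sim d/n$, we conclude, uniformly in $\theta$ and $i$, that

$$\mathbb E_\theta(\widehat\theta_i-\theta_i)^2\le\big(1+((1-\varepsilon)^2+o(1))b^2\big)\frac{v(\theta_i)}n\le\Big(1+\frac dn\Big)\frac{v(\theta_i)}n.$$

**Step 4: drift at one node.** Consider a node of height $h$ whose current split $y$ satisfies $r(y)\le(1-\varepsilon)r_a$. Condition on its count $S$, and suppose that

$$|S/S_h-1|\le2\varepsilon.\tag{20}$$

Then $Y$ is the empirical distribution of $S$ iid samples from $y$. Put $\gamma_h=2(1-5\varepsilon)b_h\sqrt{S_h}$. By (20),

$$\frac{(1+\varepsilon)\gamma_h}{2S}\le(1-\varepsilon)\eta,\qquad\frac{\gamma_h}S\le\frac{Cb^2}R.\tag{21}$$

Taylor's theorem gives

$$\Psi(Y')\le\Psi(y)+\xi(y)\cdot(Y-y)-\eta\Gamma(y)+C|Y-y|^2+C\eta^2.$$

The linear term is an average of $S$ bounded, centred, iid variables of variance $\Gamma(y)$. By Hoeffding's inequality, $\mathbb Ee^{cS|Y-y|^2}\le C$. Apply Hölder's inequality with exponent $1+\varepsilon/2$ on the linear term. Since $\gamma_h/S\to0$, we get

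$$\log\mathbb Ee^{\gamma_h(\Psi(Y')-\Psi(y))}\le\frac{(1+\varepsilon)\gamma_h^2\Gamma}{2S}-\gamma_h\eta\Gamma+\frac{C\gamma_h}S\le\frac{\gamma_h}S\big(C-c\gamma_h\Psi(y)\big).$$

The second inequality uses (21) and $\Gamma\ge c\Psi$. The right side is nonpositive unless $\gamma_h\Psi(y)\le C/c$, and it is always at most $Cb^2/R$. In either case,

$$\mathbb Ee^{\gamma_h\Psi(Y')}\le e^{\gamma_h\Psi(y)}+b^2.\tag{22}$$

**Step 5: survival of a leaf.** Fix $i$. Put $\alpha_1=1-\varepsilon$ and $\alpha_h=\varepsilon2^{-h-2}$ for $h\ge2$. Stop at the first generation in which an ancestor of $i$, of some height $h$, either violates (20) or has a split with $r>\alpha_hr_a$. Before this time all splits on the path are positive, so $i$ survives.

If $r(y)\le\alpha_hr_a$, then $|\sqrt{ay_j}-1|\le\sqrt a\,r(y)/2\le2\alpha_h$. Also $\sum_{h\ge2}4\alpha_h\le\varepsilon/2$. So, before the stopping time, each ancestor has probability between $(1-\varepsilon)S_h/n$ and $(1+\varepsilon)S_h/n$.

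By the Chernoff bound, the chance that some ancestor violates (20) in the next generation is at most $\sum_h2e^{-cS_h}\le Ce^{-c\lambda}$. Since $\lambda=R^2/b^2$, this is at most $b^2e^{-7R}$.

For each ancestor, apply (22) to the stopped process $e^{\gamma_h\Psi}$, set to zero if (20) fails. Its initial value is $1$. Markov's inequality and a union bound give

$$\Pr(\Theta_{k,i}=0)\le(1+kb^2)\Big(e^{-7R}+\sum_he^{-\gamma_h\zeta(\alpha_hr_a)}\Big).\tag{23}$$

For $h=1$ we have $\zeta(\alpha_1r_a)\ge(1-2\varepsilon)r_a$. The function $\sqrt a\arcsin(1/\sqrt a)$ decreases in $a$, and $a\le m$. Hence

$$\gamma_1\zeta(\alpha_1r_a)\ge4(1-9\varepsilon)R\sqrt a\arcsin(1/\sqrt a)\ge(1-9\varepsilon)\Phi_m.$$

For $h\ge2$ we have $\zeta(\alpha_hr_a)\ge\alpha_h^2r_a$ and $r_a\ge2/\sqrt a$. Hence

$$\gamma_h\zeta(\alpha_hr_a)\ge\tfrac14\varepsilon^38^{-h}s^{(h-1)/2}R\ge7hR,$$

provided $s$ is large enough in terms of $\varepsilon$. Substituting in (23), and using $\Phi_m\le2\pi R$, proves the lemma. ∎

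### C.3 Proof of Theorem 2

**Upper bound.** Fix a symbol $i$ and condition on the past. Hold the relative probabilities of the other symbols at their current values, and let $\theta_i$ vary. Then $\widehat\theta_i$ is a randomized Bernoulli estimator of deficiency at most $d$. So Lemma 5 applies to each coordinate, starting from any generation. Unseen symbols get probability zero, so $\mathrm{uniq}_k$ is nonincreasing and $\mathrm{uniq}_1\le n$.

Let $m\ge2$. At most $m-1$ symbols have probability greater than $1/m$. Averaging over $h$ consecutive generations and applying Lemma 5 to each surviving symbol,

$$\mathbb E[\mathrm{uniq}_{j+h}]\le m-1+\frac{\Lambda(1/m)}h\,\mathbb E[\mathrm{uniq}_j].$$

Take $h=\lceil\Lambda(1/m)\log n\rceil$ and iterate $\lceil\log n\rceil$ times, starting from $j=1$. This gives

$$t\ge(1+\varepsilon)\Phi_m+3\log\log n\quad\Longrightarrow\quad U_n(d,k)\le(1+o(1))(m-1).\tag{24}$$

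**Lower bound.** We have $kb^2\le2e^t$. So Lemma 6 gives, for admissible $m$ with $d/m\to\infty$,

$$t\le(1-10\varepsilon)\Phi_m\quad\Longrightarrow\quad U_n(d,k)\ge(1-o(1))m.\tag{25}$$

**Part 1.** Here $d/t^2\to\infty$. Also $\Phi_m\ge4\sqrt{d/m}$, with asymptotic equality as $m\to\infty$. Since $\log\log n=o(t)$, (24) applies with $m=\lceil16(1+\varepsilon)^4d/t^2\rceil$.

For the other direction, let $M=\lfloor16(1-10\varepsilon)^2d/t^2\rfloor$. There is an admissible $m\in[(1-1/s)M,M]$, and (25) applies to it. Taking $s\ge1/\varepsilon$ and letting $\varepsilon\to0$ proves part 1.

**Part 2.** Choose $\varepsilon$ small enough in terms of the strict inequalities in the statement. Apply (24) with $m+1$ in place of $m$. Apply (25) with $m$, which is admissible once $s^2\ge m$. If the limit of $t/\sqrt d$ exceeds $\pi$, use (24) with $m=2$, together with $\mathrm{uniq}_k\ge1$. ∎
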